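\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand\MF{\mathfrak{M}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{exemp}{Example}[section]

\begin{document}

\title{\bf Posterior propriety in computer code validation via mixture models: nonlinear codes and exact conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A computer code can be validated by estimating the weight of a mixture whose components are the code alone and the code corrected by a Gaussian discrepancy. The components share the calibration parameter and the noise scale, which receive an improper prior. \citet{K19} and \citet{S26} stated sufficient conditions for a proper posterior when the code is linear. We replace linearity by definability in an o-minimal structure, which covers programs made of a bounded number of arithmetic operations, comparisons, exponentials and logarithms. Suppose that there are $n>d$ observations and $d$ parameters, of which $q$ enter nonlinearly. Under the independence Jeffreys prior, the posterior is proper for almost every dataset as soon as $n\ge d+q$, whatever the correlation function and the proper prior on the other parameters. This threshold is sharp. Below it, one logarithmic moment of the variance ratio is sufficient, and it is necessary for some quadratic codes. We also give sharp bounds on the dimension of the set of exceptional datasets. When the correlation length is bounded, we obtain a necessary and sufficient condition for a given dataset, which is explicit for linear codes and for a class of nonlinear ones. It shows that the theorem of \citet{K19} fails for some datasets, in particular for coarsely rounded ones.
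\end{abstract}

\section{Introduction}

A computer code that stands in for a physical experiment has to be compared with field measurements before its predictions are trusted. The comparison involves two unknowns: the calibration parameter of the code, and a possible discrepancy between the code and the physical system. Following \citet{KO01}, the discrepancy is usually given a Gaussian process prior. \citet{D16} turned validation into a choice between the statistical models with and without discrepancy.

\citet{K19} addressed this choice with the method of \citet{K14}, in which the competing models become the components of a mixture and the inference bears on the mixture weight. One attraction of the method is that parameters shared by the components may receive an improper prior, provided that the posterior exists. Theorem~1 of \citet{K19} asserts that it does when the code is linear, the shared parameters have the prior $\pi(\theta,\lambda)=1/\lambda$, the weight and the correlation length have beta priors, and the ratio $k$ of the noise variance to the discrepancy variance has any proper prior on $(0,1)$. The most recent treatment is that of \citet{S26}. They prove propriety for linear codes and distinct design points, working with the prior $\lambda^{-d-1}$ and with $k$ bounded away from zero. A related result for model averaging, again with a linear code, is in \citet{KK17}. In these works a nonlinear code has to be linearized first. \citet{Gu19} considers nonlinear codes, but without a mixture and with a proper prior on the calibration parameter.

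We strengthen the theorem of \citet{K19} in two ways. First, we extend it to nonlinear codes under the Jeffreys prior, for any design and any correlation function. Its conclusion, read for almost every dataset, survives when the number of observations is at least the number of parameters plus the number of nonlinear parameters, and in general only then. Second, in the setting of \citet{K19} we replace the sufficient condition by a necessary and sufficient one that applies to the dataset actually observed.

Several ideas come from earlier work. For linear codes, propriety for almost every dataset follows from a classical invariance argument \citep{BPV98,FS00}, and we claim no novelty for that special case. \citet{FS99} showed that exactly fitted observations can destroy the posterior in Student regression, and our condition for linear codes is the counterpart of theirs. The Cauchy--Binet expansion of a Jeffreys prior goes back at least to \citet{IL91}, and the volume bound that we derive from it is standard in tame geometry \citep{YC04}. The Jacobian in our main proof also occurs in generalized fiducial inference \citep{H16}. What produces the sample size threshold is a dimension count for the limits at infinity of the tangent planes to the response surface of the code.

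Section~\ref{sec:models} describes the models and the class of codes. Section~\ref{sec:analysis} specifies the priors and states the three theorems. Section~\ref{sec:illu} applies them to examples, including the priors used in the papers above. The proofs of the theorems are in the appendices.

\section{Models in competition}\label{sec:models}

Let $Y=(y_1,\dots,y_n)^T$ be measurements taken at design points $x_1,\dots,x_n$, which need not be distinct. The code is a real function $f(x,\theta)$, where $\theta$ ranges over an open set $\Theta\subset\R^d$ and $d\ge1$. The two models are
\[
\MF_0:\ y_i=f(x_i,\theta)+\epsilon_i,\qquad
\MF_1:\ y_i=f(x_i,\theta)+\delta(x_i)+\epsilon_i,
\]
with independent errors $\epsilon_i\sim\mathcal N(0,\lambda^2)$. In the encompassing model the $y_i$ are independent given $(\theta,\lambda,\delta,\alpha)$, and
\begin{equation}\label{eq:mix}
\MF_\alpha:\ y_i\sim\alpha\,\mathcal N\big(f(x_i,\theta),\lambda^2\big)+(1-\alpha)\,\mathcal N\big(f(x_i,\theta)+\delta(x_i),\lambda^2\big).
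\end{equation}
We write $F(\theta)=(f(x_1,\theta),\dots,f(x_n,\theta))^T$, and $M$ for the closure of $F(\Theta)$ in $\R^n$.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^j$, called definable sets, with the following properties. It contains the semialgebraic sets. It is stable under finite unions, complements, products and coordinate projections. Its members in $\R$ are finite unions of points and intervals. We call the code \emph{tame} if the graph of $F$ is definable in some o-minimal structure.

This class is large. One o-minimal structure contains the exponential function and the restrictions of analytic functions to compact boxes \citep{DM94}. Hence a program that uses a bounded number of such functions, logarithms, arithmetic operations and comparisons is tame in exact arithmetic. The smaller structure generated by the restricted analytic functions alone is that of the \emph{globally subanalytic} sets. It includes all piecewise polynomial and rational codes.

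Throughout the paper we assume that $F$ is $C^1$, with a Jacobian matrix $DF$ of rank $d$, near at least one point. For a linear code this is the rank condition of \citet{K19}. We say that the code has \emph{at most $q$ nonlinear parameters} if $\Theta=\R^{d-q}\times O$ and
\begin{equation}\label{eq:partial}
F(\beta,\phi)=G\beta+h(\phi),\qquad \beta\in\R^{d-q},\quad \phi\in O\subset\R^q,
\end{equation}
for a fixed matrix $G$. Every code has this form with $q=d$. A linear code $f(x,\theta)=g(x)\theta$, $\theta\in\R^d$, has $q=0$ and $h=0$, and the rows of $G$ are the $g(x_i)$.

\section{Bayesian analysis of the mixture model}\label{sec:analysis}

\subsection{Prior choice}

The discrepancy has the prior
\[
\big(\delta(x_1),\dots,\delta(x_n)\big)^T\sim\mathcal N_n\big(0,(\lambda^2/k)R_\gamma\big),\qquad [R_\gamma]_{ij}=\mathrm{Corr}_\gamma(x_i,x_j),
\]
where $k>0$ and $(\mathrm{Corr}_\gamma)$ is any measurable family of correlation functions. The matrix $R_\gamma$ may be singular. The triple $(\alpha,k,\gamma)$ has a probability distribution $\Pi$, called the hyperprior, and $\E$ denotes expectation under $\Pi$.

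For a map $\Phi$, put $j_\Phi=\det(D\Phi^TD\Phi)^{1/2}$ at points near which $\Phi$ is $C^1$, and $j_\Phi=0$ elsewhere. The shared parameters are independent of $(\alpha,k,\gamma)$ and have the prior
\begin{equation}\label{eq:prior}
\pi(\theta,\lambda)=j_F(\theta)\,\lambda^{-1-a},\qquad a\ge0 .
\end{equation}
The value $a=0$ gives the independence Jeffreys prior of $\MF_0$, and $a=d$ gives its joint Jeffreys prior. For a linear code $j_F$ is constant, and these are the priors of \citet{K19} and of \citet{S26} respectively.

Let $A\subset\{1,\dots,n\}$ be the set of observations allocated to $\MF_1$. Its complement is always denoted by $B$. Let $D_A$ be the diagonal matrix whose diagonal is the indicator of $A$, and let $\varphi(\cdot\,;\Sigma)$ be the density of $\mathcal N(0,\Sigma)$. Expanding the likelihood of \eqref{eq:mix} and integrating out $\delta$ gives the marginal likelihood
\begin{equation}\label{eq:m}
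m(Y)=\E\Big[\sum_A\alpha^{\#B}(1-\alpha)^{\#A}L(Y;S_A)\Big],\qquad S_A=I+k^{-1}D_AR_\gamma D_A,
\end{equation}
where
\[
L(Y;S)=\int_\Theta\int_0^\infty\varphi\big(Y-F(\theta);\lambda^2S\big)\,j_F(\theta)\,\frac{d\lambda}{\lambda^{1+a}}\,d\theta .
\]
Since $m(Y)>0$, the posterior is proper exactly when $m(Y)<\infty$.

\subsection{Noninformative prior for a nonlinear code}

For a tame code the set $M$ has dimension $d$, so it is Lebesgue null when $n>d$. We therefore study the exceptional set
\[
\cE=\{Y\in\R^n\setminus M:\ m(Y)=\infty\}.
\]
We write $\cH^t$ for the $t$-dimensional Hausdorff measure.

\begin{theorem}\label{th:1}
Consider a tame code with $d$ parameters, at most $q$ of them nonlinear, and let $n>d$. Under the prior \eqref{eq:prior}, the following hold for every design, every family of correlation functions and every hyperprior.
\begin{itemize}
\item[(i)] If $a=0$ and $n\ge d+q$, the posterior is proper for almost every $Y$.
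\item[(ii)] If $a=0$ and $\E\log^+(1/k)<\infty$, the posterior is proper for almost every $Y$.
\item[(iii)] If $0\le c\le n-d$, $a+c>0$ and $\E\,k^{-(a+c)/2}<\infty$, then $\cH^{n-c}(\cE)=0$. When $c=n-d$, the set $\cE$ is empty.
\item[(iv)] If three different values have been observed at one design point, the posterior is proper.
\end{itemize}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:1}.
\end{proof}

The theorem of \citet{K19}, read for almost every $Y$, is a special case of (i) with $q=0$. The priors of \citet{S26} fall under (iii) with $a=d$ and $c=n-d$. Theorem~\ref{th:1} remains true if $j_F$ is replaced by any smaller prior density.

The hypotheses common to the four parts cannot be dropped. A linear code with $n=d$ fits every dataset exactly, and its posterior is never proper. An improper prior on $(k,\gamma)$, combined with an independent beta prior on $\alpha$, makes the term $A=\emptyset$ of \eqref{eq:m} infinite. Finally, the code $f(x,\theta)=\sin(\theta x)$ with $\theta\in\R$ and $x_i=i$ is not tame, and periodicity in $\theta$ gives $m(Y)=\infty$ for all $Y$.

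\subsection{Exact condition for a given dataset}

Measurements are recorded with finite precision, so they can fall in a null set. To decide propriety for a given $Y$ we use two conditions.
\begin{itemize}
\item[(C1)] We have $0<k\le1$, the weight $\alpha$ is independent of $(k,\gamma)$, and $\Pi(0<\alpha<1)>0$.
\item[(C2)] The smallest eigenvalue of the correlation matrix of the distinct design points is bounded away from zero, uniformly in $\gamma$.
\end{itemize}
Both hold for the priors used by \citet{K19} and \citet{S26}. Indeed, the exponential correlation matrix of distinct points is positive definite and continuous for $\gamma\in(0,1]$, and it tends to the identity as $\gamma\to0$. The same argument applies to isotropic Mat\'ern and Gaussian correlations with a bounded correlation length.

Let $U_A$ be the space of vectors $u\in\R^n$ that vanish outside $A$ and satisfy $u_i=u_j$ whenever $i,j\in A$ and $x_i=x_j$. Let
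\[
s(Y)=\max_{u\in M}\#\{i:\ u_i=y_i\}
\]
be the largest number of observations that the code reproduces simultaneously, limits included.

\begin{theorem}\label{th:2}
Assume (C1), (C2), $n>d$ and $Y\notin M$. In each of the three cases below there are a number $\kappa\in[0,a+n-d]$ and an integer $l\ge0$, neither depending on the hyperprior, such that the posterior is proper if and only if
\begin{equation}\label{eq:crit}
\E\Big[k^{-\kappa/2}\big(1+\log(1/k)\big)^{l}\Big]<\infty .
\end{equation}
\begin{itemize}
\item[(i)] The code is linear. Put $V_A=\col G+U_A$. Then $l=0$ and $\kappa=a+e(Y)$, where
\[
e(Y)=\max\{n-\dim V_A:\ Y\in V_A\}.
\]
If $Y$ belongs to no $V_A$, then $\kappa=l=0$.
\item[(ii)] The design points are distinct, $\Theta$ is a bounded box, $F$ is $C^1$ on a neighbourhood of $\overline\Theta$, and no $d\times d$ minor of $DF$ vanishes on $\overline\Theta$. Then $l=0$ and $\kappa=a+\max\{s(Y)-d,0\}$.
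\item[(iii)] The map $F$ is globally subanalytic and $a$ is rational. Then $\kappa$ is rational. If the design points are distinct, then for almost every $Y$ we have $\kappa=a$ and $l\le1$, with $l=0$ unless both $a=0$ and $n<d+q$.
\end{itemize}
In cases (i) and (ii) the posterior is improper for every $Y\in M$.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:2}.
\end{proof}

For a linear code with distinct design points, the definition of $e(Y)$ becomes
\begin{equation}\label{eq:e}
e(Y)=\max\{\#B-\rank G_B:\ Y_B\in\col G_B\},
\end{equation}
where the subscript $B$ selects rows. If any $d$ rows of $G$ are linearly independent, this equals $s(Y)-d$. Under a beta prior $k\sim\mathcal B(b,b')$, condition \eqref{eq:crit} reads $\kappa<2b$. Observe also that the null set in (iii) does not depend on the hyperprior.

\subsection{Sharpness of the conditions}

The sample size threshold and the moment conditions of Theorem~\ref{th:1} cannot be improved, even with the exponential correlation and beta priors on $\alpha$ and $\gamma$.

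\begin{theorem}\label{th:3}
Assume (C1) and (C2), and let the $n>d$ design points be distinct.
\begin{itemize}
\item[(i)] Let $a=0$, $q\le d$ and $n<d+q$. There is a code, quadratic in $\theta$ and with at most $q$ nonlinear parameters, whose posterior is improper for every $Y\in\R^n$ whenever $\E\log(1/k)=\infty$.
\item[(ii)] Let $c\in\{0,\dots,n-d\}$ and suppose that $\E\,k^{-(a+c)/2}=\infty$. If $c<n-d$, then $\cH^{n-c}(\cE)=\infty$ for every linear code. If $c=n-d$, then $\cE$ is nonempty for some quadratic code.
\end{itemize}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:3}.
\end{proof}

The density $k^{-1}(1+\log(1/k))^{-2}$ on $(0,1)$ is a proper prior to which (i) applies.

\section{Illustration}\label{sec:illu}

In the examples the correlation is exponential, $\gamma$ has a proper prior on $(0,1)$, $\alpha\sim\mathcal B(a_0,a_0)$, and $\alpha,k,\gamma$ are independent.

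\begin{exemp}[An emulator without linearization]
In their hydraulic study, \citet{K19} replace the code by a kriging mean with a Mat\'ern $3/2$ kernel in five friction coefficients, and then linearize it. Such a mean is built from finitely many square roots and exponentials, so it is tame. Take $a=0$ and suppose that the rank condition holds. By Theorem~\ref{th:1}, the posterior for the nonlinear emulator is proper for almost every dataset under any hyperprior if $n\ge10$, and under any beta prior on $k$ if $n\ge6$. If a single coefficient is calibrated on a compact interval, and each output has a nonvanishing derivative there, Theorem~\ref{th:2}(ii) settles the question for every dataset with distinct design points.
\end{exemp}

\begin{exemp}[Exact fits and rounding]\label{ex:round}
Take $a=0$, $g(x)=(1,x,x^2)$, $x_i=i/n$ and $k\sim\mathcal U(0,1)$, as in the first simulation of \citet{K19}. Let $n=6$ and
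\[
Y=(1,4,9,16,25,37)^T.
\]
Then $Y\notin M$ and $s(Y)=5$, so $\kappa=2$ and the posterior is improper. Their Theorem~1 therefore needs a restriction on $Y$ beyond $Y\notin M$. The last step of their proof leaves outside the integral over $k$ some factors that depend on $k$.

Rounding produces such datasets. If the measurements take at most $T$ different values, then $s(Y)\ge n/T$, because the code contains the constants. Under $k\sim\mathcal B(b,b')$ the posterior is then improper as soon as $n\ge T(3+2b)$.

The example also shows that two different values are not enough in Theorem~\ref{th:1}(iv). Add an observation $y_7=2$ at $x_7=x_1$. For $A=\{6,7\}$ we have $Y\in V_A$ and $\dim V_A=5$, so the posterior is still improper.
\end{exemp}

\begin{exemp}[Truncating the variance ratio]
Consider a linear code with distinct design points, such that any $d$ rows of $G$ are independent. Let $Y\notin M$ and $s=s(Y)$. With $a=d\ge2$ we have $\kappa\ge2$, so the prior $k\sim\mathcal U(0,1)$ never gives a proper posterior. The lower bound in the prior $k\sim\mathcal U(\underline k,1)$ of \citet{S26} therefore cannot be set to zero.

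More generally, suppose that $\kappa\ge2$ and let $\underline k\to0$. By Lemma~\ref{lem:comp} and \eqref{eq:lin} in Appendix~\ref{app:2}, each allocation with $Y\in V_A$ and $n-\dim V_A=s-d$ has unnormalized posterior weight of order $\int_{\underline k}^1k^{-\kappa/2}dk$. This tends to infinity, and all other allocations have weights of smaller order. Given $A$, the posterior of $\alpha$ is $\mathcal B(a_0+\#B,a_0+\#A)$.

If $s>d$, the posterior of $\alpha$ thus converges in total variation to $\mathcal B(a_0+s,a_0+n-s)$. If $s=d$, the posterior probability that at most $d$ observations are allocated to $\MF_0$ tends to one. In both cases the limit is governed by the number of exact fits, even when the data come from $\MF_0$.
\end{exemp}

\begin{exemp}[Checking propriety is NP-hard]
Take $a=0$ and $k\sim\mathcal U(0,1)$. We adapt the reduction that \citet{CM07} used for Reed--Solomon codes. Let $x_1,\dots,x_{n-1}$ be distinct positive integers, let $x_n=0$, and let $t$ be an integer. For $1\le d\le n-3$ put
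\[
g(x)=(x,x^2,\dots,x^d),\qquad y_i=x_i^{d+2}-t\,x_i^{d+1}.
\]
The residuals are $x_i\,p(x_i)$, where $p$ ranges over the monic polynomials of degree $d+1$ whose roots sum to $t$. In particular $Y\notin M$. The last row of $G$ is zero and $y_n=0$, while any $d$ other rows are independent. By \eqref{eq:e}, $e(Y)=2$ if some $d+1$ of $x_1,\dots,x_{n-1}$ sum to $t$, and $e(Y)=1$ otherwise. The posterior is improper exactly in the first case. Running over $d$, and checking subsets of size $1$ and $n-1$ directly, solves the subset sum problem. Hence no criterion equivalent to Theorem~\ref{th:2}(i) can be evaluated in time polynomial in the input size, unless $\mathrm P=\mathrm{NP}$.
\end{exemp}

\section*{Conclusion}

The mixture approach to validation does not need a linear code for its posterior to exist. Under the independence Jeffreys prior and with $n>d$, every proper hyperprior is allowed for almost every dataset when $n\ge d+q$. For smaller $n$, a logarithmic moment of $k$ is the exact requirement over the class of tame codes. There are two simple protections against exceptional datasets. A prior on $k$ with all negative moments finite, such as a log-normal one, gives a proper posterior for every $Y\notin M$. Three different measurements at one design point give a proper posterior under every hyperprior.

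The exact condition of Theorem~\ref{th:2} has two limits. It relies on (C2), which excludes unbounded correlation lengths. For a general subanalytic code it establishes the existence of the exponents $\kappa$ and $l$, but gives no formula for them at every $Y$.

\begin{thebibliography}{99}\small

\bibitem[Berger et~al.(1998)]{BPV98}
Berger, J.~O., Pericchi, L.~R. and Varshavsky, J.~A. (1998). Bayes factors and marginal distributions in invariant situations. \emph{Sankhy\=a A} 60, 307--321.

\bibitem[Cheng and Murray(2007)]{CM07}
Cheng, Q. and Murray, E. (2007). On deciding deep holes of Reed--Solomon codes. In \emph{Theory and Applications of Models of Computation}, LNCS 4484, 296--305. Springer.

\bibitem[Cluckers and Miller(2011)]{CM11}
Cluckers, R. and Miller, D.~J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} 156, 311--348.

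\bibitem[Comte et~al.(2000)]{CLR00}
Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 884--888.

\bibitem[Damblin et~al.(2016)]{D16}
Damblin, G., Keller, M., Barbillon, P., Pasanisi, A. and Parent, \'E. (2016). Bayesian model selection for the validation of computer codes. \emph{Qual. Reliab. Eng. Int.} 32, 2043--2054.

\bibitem[Fern\'andez and Steel(1999)]{FS99}
Fern\'andez, C. and Steel, M.~F.~J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86, 153--167.

\bibitem[Fern\'andez and Steel(2000)]{FS00}
Fern\'andez, C. and Steel, M.~F.~J. (2000). Bayesian regression analysis with scale mixtures of normals. \emph{Econometric Theory} 16, 80--101.

\bibitem[Gu(2019)]{Gu19}
Gu, M. (2019). Jointly robust prior for Gaussian stochastic process in emulation, calibration and variable selection. \emph{Bayesian Anal.} 14, 857--885.

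\bibitem[Hannig et~al.(2016)]{H16}
Hannig, J., Iyer, H., Lai, R.~C.~S. and Lee, T.~C.~M. (2016). Generalized fiducial inference: a review and new results. \emph{J. Amer. Statist. Assoc.} 111, 1346--1361.

\bibitem[Ibrahim and Laud(1991)]{IL91}
Ibrahim, J.~G. and Laud, P.~W. (1991). On Bayesian analysis of generalized linear models using Jeffreys's prior. \emph{J. Amer. Statist. Assoc.} 86, 981--986.

\bibitem[Kamary et~al.(2014)]{K14}
Kamary, K., Mengersen, K., Robert, C.~P. and Rousseau, J. (2014). Testing hypotheses via a mixture estimation model. arXiv:1412.2044.

\bibitem[Kamary et~al.(2019)]{K19}
Kamary, K., Keller, M., Barbillon, P., G\oe{}ury, C. and Parent, \'E. (2019). Computer code validation via mixture model estimation. arXiv:1903.03387.

\bibitem[Keller and Kamary(2017)]{KK17}
Keller, M. and Kamary, K. (2017). Bayesian model averaging via mixture model estimation. arXiv:1711.10016.

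\bibitem[Kennedy and O'Hagan(2001)]{KO01}
Kennedy, M.~C. and O'Hagan, A. (2001). Bayesian calibration of computer models. \emph{J. R. Stat. Soc. B} 63, 425--464.

\bibitem[Mattila(1995)]{Ma95}
Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[Soleimani et~al.(2026)]{S26}
Soleimani, N., Barbillon, P., Kamary, K. and Keller, M. (2026). Computer code validation via mixture model estimation. arXiv:2609.27619.

\bibitem[van den Dries(1986)]{vdD86}
van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15, 189--193.

\bibitem[van den Dries(1998)]{vdD98}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[van den Dries and Miller(1994)]{DM94}
van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 19--56.

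\bibitem[Yomdin and Comte(2004)]{YC04}
Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\end{thebibliography}

\appendix

\section{Proof of Theorem 1}\label{app:1}

The letter $C$ denotes a finite positive constant that may change from line to line, and $|\cdot|$ is the Euclidean norm. All integrands are nonnegative, so integrals may be exchanged freely.

\subsection{A volume bound}

We use the following properties of an o-minimal structure \citep[Chapters 3, 4 and 7]{vdD98}.
\begin{itemize}
\item[(T1)] A definable map on an open set is $C^1$ on a definable open subset of full measure, and its derivative is definable.
\item[(T2)] The fibres of a definable subset of a product $\R^i\times\R^j$ have a uniformly bounded number of connected components.
\item[(T3)] Definable maps do not increase dimension. A definable set with fibres of dimension at most $j$ over a base of dimension at most $i$ has dimension at most $i+j$. A definable subset of $\R^N$ of dimension less than $N$ is Lebesgue null.
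\item[(T4)] If $\Gamma$ is definable and nonempty, then $\overline\Gamma$ is definable and $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.
\end{itemize}

\begin{lemma}\label{lem:area}
Let $\Omega\subset\R^t$ be open, with $1\le t\le N$. Let $\Phi_\xi:\Omega\to\R^N$ be $C^1$ maps such that $(\xi,\omega)\mapsto\Phi_\xi(\omega)$ is definable. There is a constant $C$ such that, for every $\xi$ and every ball $K$ of radius $r$,
\[
\int_\Omega\mathbf 1\{\Phi_\xi(\omega)\in K\}\,j_{\Phi_\xi}(\omega)\,d\omega\le Cr^t .
\]
\end{lemma}

\begin{proof}
For a set $J$ of $t$ coordinates, let $\Phi_{\xi,J}$ be the corresponding map into $\R^t$. The Cauchy--Binet formula gives $j_{\Phi_\xi}\le\sum_J|\det D\Phi_{\xi,J}|$. On the open set where $\det D\Phi_{\xi,J}\ne0$, the level sets of $\Phi_{\xi,J}$ are discrete, by the inverse function theorem. They are the fibres of one definable set, indexed by $\xi$ and by the level. By (T2) they have at most $C_0$ points, with $C_0$ independent of both. The area formula then bounds the integral of $|\det D\Phi_{\xi,J}|$ over $\Phi_\xi^{-1}(K)$ by $C_0(2r)^t$.
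\end{proof}

\subsection{Proof of (i)}

The main step holds for an arbitrary error distribution.

\begin{proposition}\label{prop:main}
Let $O\subset\R^q$ be open and let $H:O\to\R^N$ be a definable $C^1$ map whose derivative has rank $q$ everywhere. Suppose that $N>q$ and $N\ge2q$. For a probability density $p$ on $\R^N$ put
\[
m_p(z)=\int_O\int_0^\infty\lambda^{-N}p\Big(\frac{z-H(\phi)}{\lambda}\Big)j_H(\phi)\,\frac{d\lambda}{\lambda}\,d\phi .
\]
Then almost every point of $\R^N$ is the centre of a closed ball $K$ of positive radius such that $\sup_p\int_Km_p(z)\,dz<\infty$. In particular, each $m_p$ is finite almost everywhere.
\end{proposition}

When $q=0$, we take $O$ to be one point of unit mass and $j_H=1$.

\begin{proof}
The substitution $z=H(\phi)+\lambda\xi$ gives $\int_Km_p=\int p(\xi)\,\mathcal I(\xi)\,d\xi$, where
\[
\mathcal I(\xi)=\int_O\int_0^\infty\mathbf 1\{H(\phi)+\lambda\xi\in K\}\,j_H(\phi)\,\frac{d\lambda}{\lambda}\,d\phi .
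\]
We shall choose $K$ so that $\mathcal I$ is bounded. Assume first that $q\ge1$.

\emph{Step 1: tangent planes at infinity.} Let $P(\phi)$ be the orthogonal projection onto the column space of $DH(\phi)$, and let $b(\phi)=(I-P(\phi))H(\phi)$. The distance from $z$ to the affine tangent plane at $\phi$ is
\[
\Delta(z,\phi)=\big|(I-P(\phi))(z-H(\phi))\big|=\big|(I-P(\phi))z-b(\phi)\big|.
\]
The set
\[
\Gamma=\Big\{\Big(\frac1{1+|H(\phi)|},\,P(\phi),\,b(\phi)\Big):\ \phi\in O\Big\}
\]
is definable and has dimension at most $q$. Put $\Gamma_\infty=\{(P,b):(0,P,b)\in\overline\Gamma\}$. The first coordinate is positive on $\Gamma$, so $\{0\}\times\Gamma_\infty\subset\overline\Gamma\setminus\Gamma$, and (T4) gives $\dim\Gamma_\infty\le q-1$. Every $P$ that occurs in $\Gamma_\infty$ is an orthogonal projection of rank $q$. By (T3), the set
\[
\mathcal T=\{z\in\R^N:\ (I-P)z=b\ \text{ for some }(P,b)\in\Gamma_\infty\}
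\]
has dimension at most $2q-1<N$. So $\mathcal T$ is null. The closure of $H(O)$ is also null, since its dimension is at most $q<N$.

\emph{Step 2: choice of the ball.} Fix $z_0$ outside these two null sets. We claim that there are $\eta>0$, $R<\infty$ and a closed ball $K$ centred at $z_0$, of radius $r>0$, such that
\begin{equation}\label{eq:away}
\Delta(z,\phi)\ge\eta\qquad\text{whenever } z\in K \text{ and } |H(\phi)|>R .
\end{equation}
Otherwise there would be sequences with $z_i\to z_0$, $|H(\phi_i)|\to\infty$ and $\Delta(z_i,\phi_i)\to0$. Along a subsequence $P(\phi_i)$ converges to some $P$, and then $b(\phi_i)\to(I-P)z_0$. This gives $z_0\in\mathcal T$, a contradiction. After shrinking $K$ we may also assume that $\rho=\dist(K,H(O))>0$.

\emph{Step 3: the region $|H(\phi)|\le R$.} Fix $\phi$ and put $D=\dist(H(\phi),K)\ge\rho$. If $H(\phi)+\lambda\xi\in K$, then $D\le\lambda|\xi|\le D+2r$. The inner integral in $\mathcal I(\xi)$ is therefore at most $\log(1+2r/\rho)$. By Lemma~\ref{lem:area}, this region contributes at most $CR^q\log(1+2r/\rho)$ to $\mathcal I(\xi)$.

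\emph{Step 4: the region $|H(\phi)|>R$.} Consider the definable family of maps
\[
\Phi_\xi(\phi,\lambda)=H(\phi)+\lambda\xi,\qquad(\phi,\lambda)\in O\times(0,\infty).
\]
The Jacobian matrix is $[DH(\phi),\ \xi]$, so
\[
j_{\Phi_\xi}(\phi,\lambda)=j_H(\phi)\,\big|(I-P(\phi))\xi\big|=\frac{j_H(\phi)}{\lambda}\,\Delta\big(\Phi_\xi(\phi,\lambda),\phi\big).
\]
If $\Phi_\xi(\phi,\lambda)\in K$ and $|H(\phi)|>R$, then \eqref{eq:away} gives $j_H(\phi)/\lambda\le\eta^{-1}j_{\Phi_\xi}(\phi,\lambda)$. By Lemma~\ref{lem:area} with $t=q+1\le N$, this region contributes at most $C\eta^{-1}r^{q+1}$.

Neither bound depends on $\xi$, so $\mathcal I$ is bounded. When $q=0$, any closed ball that avoids the point $H(O)$ will do, by the bound on the inner integral in Step~3. Countably many of the balls obtained cover almost all of $\R^N$, which gives the last assertion.
\end{proof}

We now remove the linear parameters in \eqref{eq:partial}. The matrix $G$ has full column rank. Put $N=n-d+q$, and let $W$ be an $n\times N$ matrix whose columns form an orthonormal basis of $(\col G)^\perp$. With $H=W^Th$, the Schur complement formula gives
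\[
j_F(\beta,\phi)=\det(G^TG)^{1/2}j_H(\phi)
\]
where $h$ is $C^1$. By (T1), we may restrict $O$ to the definable open set where $h$ is $C^1$ and $j_H>0$, without changing any integral. If a random vector $\xi\in\R^n$ has density $\tilde p$, then $W^T\xi$ has density $p(z)=\int_{\col G}\tilde p(Wz+v)\,dv$, and
\begin{equation}\label{eq:project}
\det(G^TG)^{1/2}\int\lambda^{-n}\tilde p\Big(\frac{Y-G\beta-h(\phi)}\lambda\Big)d\beta=\lambda^{-N}p\Big(\frac{W^TY-H(\phi)}\lambda\Big).
\end{equation}

Since $\Pi$ is a probability distribution,
\[
\tilde p=\E\Big[\sum_A\alpha^{\#B}(1-\alpha)^{\#A}\varphi(\cdot\,;S_A)\Big]
\]
is a probability density. For $a=0$, \eqref{eq:m} and \eqref{eq:project} give $m(Y)=m_p(W^TY)$. The conditions $n>d$ and $n\ge d+q$ are exactly $N>q$ and $N\ge2q$. The preimage of a null set under $W^T$ is null, so Proposition~\ref{prop:main} proves (i).

\subsection{Proof of (ii), (iii) and (iv)}

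Let $\mu$ be the image of $j_F(\theta)\,d\theta$ under $F$. By (T1) and Lemma~\ref{lem:area}, $\mu$ gives mass at most $Cr^d$ to every ball of radius $r$. If a measure $\nu$ gives mass at most $Cr^t$ to every ball of radius $r$, then summing over the shells $i\lambda\le|u-v|<(i+1)\lambda$ shows that
\begin{equation}\label{eq:shell}
\sup_v\int e^{-|u-v|^2/(4\lambda^2)}\,\nu(du)\le C'\lambda^t\qquad(\lambda>0).
\end{equation}

Let $S$ be any of the matrices $S_A$. Then $I\preceq S\preceq(1+n/k)I$ in the order of quadratic forms. No constant below depends on $(A,k,\gamma)$. Put
\[
\psi_\lambda(Y)=\int\varphi(Y-u;\lambda^2S)\,\mu(du).
\]
Since $S\succeq I$, the density $\varphi(\cdot\,;\lambda^2S)$ is an average of translates of $\varphi(\cdot\,;\lambda^2I)$. Hence \eqref{eq:shell} gives
\begin{equation}\label{eq:psi}
\psi_\lambda(Y)\le C\lambda^{d-n}\qquad\text{for all } Y \text{ and } \lambda .
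\end{equation}

For $Q>0$, the range $\lambda\ge\sqrt Q$ carries a fraction of $\int_0^\infty\lambda^{-n-1-a}e^{-Q/(2\lambda^2)}d\lambda$ that does not depend on $Q$, by scaling. Consequently, if $(Y-u)^TS^{-1}(Y-u)\ge\tau^2>0$ for all $u\in F(\Theta)$, then
\begin{equation}\label{eq:trunc}
L(Y;S)\le C\int_\tau^\infty\psi_\lambda(Y)\,\frac{d\lambda}{\lambda^{1+a}}\le C\tau^{-(a+n-d)} .
\end{equation}

\emph{Part (iv).} For each $A$, two of the three observations, say $i$ and $j$, lie both in $A$ or both in $B$. Let $v$ be the difference of the $i$th and $j$th coordinate vectors. Since $x_i=x_j$, we have $D_AR_\gamma D_Av=0$, and $v^Tu=0$ for all $u\in F(\Theta)$. The Cauchy--Schwarz inequality gives
\[
(Y-u)^TS_A^{-1}(Y-u)\ge\frac{(v^TY)^2}{v^TS_Av}=\frac{(y_i-y_j)^2}2 .
\]
By \eqref{eq:trunc}, $L(Y;S_A)$ is bounded uniformly in $(A,k,\gamma)$, so $m(Y)<\infty$.

\emph{Part (iii) with $c=n-d$.} If $\dist(Y,M)\ge\rho$ with $0<\rho\le1$, then \eqref{eq:trunc} applies with
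\[
\tau=\tau_k=\rho\,(1+n/k)^{-1/2}.
\]
Thus $L(Y;S)\le C(1+k^{-(a+n-d)/2})$, with $C$ depending on $\rho$. So $m(Y)<\infty$ for every $Y\notin M$.

\emph{Part (ii), and part (iii) with $c<n-d$.} Take $c=0$ for (ii). Let $\sigma$ be a finite measure with compact support $K\subset\R^n\setminus M$ that gives mass at most $Cr^{n-c}$ to every ball of radius $r$. For $\lambda\le1$, split the Gaussian exponent into two halves and apply \eqref{eq:shell} to $\sigma$. This gives
\[
\int\varphi(Y-v;\lambda^2I)\,\sigma(dY)\le C\lambda^{-c}e^{-\dist(v,K)^2/4}.
\]
The integral of $e^{-\dist(\cdot,K)^2/4}$ against any translate of $\mu$ is bounded by one constant, because $K$ is bounded and $\mu$ gives mass at most $Cr^d$ to balls. Averaging over translates as before, we obtain $\int\psi_\lambda\,d\sigma\le C\lambda^{-c}$ for $\lambda\le1$.

Now use the first inequality in \eqref{eq:trunc} with $\rho=\min\{1,\dist(K,M)\}$, and use \eqref{eq:psi} for $\lambda\ge1$. We find
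\begin{equation}\label{eq:avg}
\int L(Y;S)\,\sigma(dY)\le C\Big(1+\int_{\tau_k}^1\frac{d\lambda}{\lambda^{1+a+c}}\Big)\le
\begin{cases}
C\big(1+\log^+(1/k)\big),&a+c=0,\\[2pt]
C\big(1+k^{-(a+c)/2}\big),&a+c>0 .
\end{cases}
\end{equation}
Under the moment assumption, $\int m\,d\sigma<\infty$ for every such $\sigma$.

The function $m$ is lower semicontinuous by Fatou's lemma, so $\cE$ is a Borel set. Suppose that $\cH^{n-c}(\cE)>0$. Frostman's lemma \citep[Theorem 8.8]{Ma95} then provides a nonzero finite measure $\sigma$, with compact support in $\cE$, that gives mass at most $r^{n-c}$ to every ball of radius $r$. For this measure $\int m\,d\sigma=\infty$, a contradiction. Since $\cH^n$ is a multiple of Lebesgue measure, this proves (ii) and (iii). \hfill$\square$

\section{Proof of Theorem 2}\label{app:2}

We write $\asymp$ for two-sided bounds with positive constants that do not depend on $(k,\gamma)$. For symmetric matrices the bounds are in the order of quadratic forms. Let $P_A$ be the orthogonal projection onto $U_A$, and let $w=w(\theta)=Y-F(\theta)$. Define
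\begin{equation}\label{eq:Lambda}
\Lambda_A(k)=k^{(\dim U_A)/2}\int_\Theta\big(|(I-P_A)w|^2+k|P_Aw|^2\big)^{-(n+a)/2}j_F(\theta)\,d\theta,\qquad\Lambda=\sum_A\Lambda_A .
\end{equation}

\begin{lemma}\label{lem:comp}
Under (C1) and (C2), $L(Y;S_A)\asymp\Lambda_A(k)$, with constants that do not depend on $Y\in\R^n$. The posterior is proper if and only if $\E\,\Lambda(k)<\infty$.
\end{lemma}

\begin{proof}
Write $R_\gamma=ZR^0_\gamma Z^T$, where $R_\gamma^0$ is the correlation matrix of the distinct design points and $Z$ is the incidence matrix between observations and these points. By (C2), $R^0_\gamma\asymp I$. The fixed matrix $D_AZZ^TD_A$ has range $U_A$, so $D_AR_\gamma D_A\asymp P_A$. Since $k\le1$,
\[
S_A\asymp I+k^{-1}P_A\asymp(I-P_A)+k^{-1}P_A .
\]
Such bounds pass to determinants and to inverses. The first claim now follows from
\begin{equation}\label{eq:lamint}
\int_0^\infty\varphi(w;\lambda^2S)\,\frac{d\lambda}{\lambda^{1+a}}=C\det(S)^{-1/2}\,(w^TS^{-1}w)^{-(n+a)/2}.
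\end{equation}
The second follows from \eqref{eq:m}, because $\alpha$ is independent of $(k,\gamma)$ and each $\E[\alpha^{\#B}(1-\alpha)^{\#A}]$ is positive.
\end{proof}

Suppose that $Y\in M$ in case (i) or (ii). Then $Y=F(\theta_0)$ for some $\theta_0\in\overline\Theta$, we have $|w|\le C|\theta-\theta_0|$, and $j_F$ is bounded below. Since $n+a>d$, it follows that $\Lambda_\emptyset=\int|w|^{-n-a}j_F\,d\theta=\infty$. This proves the last sentence of the theorem.

From now on $Y\notin M$ is fixed, and constants may depend on it. By Lemma~\ref{lem:comp}, it suffices to show that
\begin{equation}\label{eq:goal}
\Lambda(k)\asymp k^{-\kappa/2}\big(1+\log(1/k)\big)^l\qquad(0<k\le1),
\end{equation}
with $\kappa$ and $l$ as stated.

\subsection{Linear codes}

Take $W$ as in \eqref{eq:project}, with $N=n-d$. Put $z=W^TY\ne0$ and $\Sigma=W^TS_AW$. Integrating over $\theta$ by \eqref{eq:project}, and then over $\lambda$ by \eqref{eq:lamint} in dimension $N$, gives
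\[
L(Y;S_A)=C\det(\Sigma)^{-1/2}(z^T\Sigma^{-1}z)^{-(N+a)/2}.
\]
Let $c_A=n-\dim V_A$, and let $Q_A$ be the orthogonal projection onto $W^TU_A$. This space has dimension $N-c_A$ and is the range of $W^TP_AW$. Hence $\Sigma\asymp(I-Q_A)+k^{-1}Q_A$, and
\[
\Lambda_A(k)\asymp k^{(N-c_A)/2}\big(|(I-Q_A)z|^2+k|Q_Az|^2\big)^{-(N+a)/2}.
\]
We have $(I-Q_A)z=0$ exactly when $Y\in V_A$. Therefore
\begin{equation}\label{eq:lin}
\Lambda_A(k)\asymp
\begin{cases}
k^{-(a+c_A)/2},&Y\in V_A,\\
k^{(N-c_A)/2},&Y\notin V_A .
\end{cases}
\end{equation}
The terms of the second kind are bounded, and $\Lambda_\emptyset$ is a positive constant. Summing over $A$ proves \eqref{eq:goal} in case (i).

\subsection{Codes with nonvanishing minors}

Here $j_F\asymp1$ and $|w|\asymp1$ on $\Theta$. Put $\varepsilon=\sqrt k$. The design points are distinct, so $P_A=D_A$. Moreover $|w_B|^2+k|w_A|^2\asymp|w_B|^2+k|w|^2$. Thus
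\[
\Lambda_A(k)\asymp\varepsilon^{\,n-\#B}\int_\Theta(|w_B|+\varepsilon)^{-n-a}\,d\theta .
\]

Let $t=\min\{\#B,d\}$, and choose a set $J$ of $d$ indices that contains $B$ or is contained in $B$. The compact set $\overline\Theta$ is covered by finitely many open sets on which $F_J$ is bounded and injective, with Jacobian determinant bounded away from zero. A change of variables on each of them shows that $\{\theta\in\Theta:|w_B|\le r\}$ has volume at most $Cr^t$, for all $r>0$. Summing over the levels $r=2^i\varepsilon$, $i\ge0$, and using $t<n+a$, we obtain
\[
\Lambda_A(k)\le C\varepsilon^{\,n-\#B}\,\varepsilon^{\,t-n-a}=C\varepsilon^{-a-\max\{\#B-d,\,0\}} .
\]
If $\#B>s(Y)$, then $w_B$ has no zero on $\overline\Theta$, so $\Lambda_A$ is bounded. These two facts give the upper bound in \eqref{eq:goal}.

For the lower bound, $B=\emptyset$ gives $\Lambda_A\asymp\varepsilon^{-a}$. If $s=s(Y)>d$, choose $B$ of size $s$ and $\theta_0\in\overline\Theta$ such that $w_B(\theta_0)=0$. The part of the box within distance $\varepsilon$ of $\theta_0$ has volume at least $\varepsilon^d/C$, and $|w_B|\le C\varepsilon$ there. Hence $\Lambda_A(k)\ge\varepsilon^{-a-(s-d)}/C$. This proves case (ii).

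\subsection{Globally subanalytic codes}

A function is called constructible if it is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions. We use two known results.
\begin{itemize}
\item If $\Psi(k,\theta)$ is globally subanalytic, and integrable in $\theta$ for every $k\in(0,1]$, then $k\mapsto\int\Psi(k,\theta)\,d\theta$ is constructible (\citealp{CLR00}; \citealp[Theorem 1.3]{CM11}).
\item A globally subanalytic function of $k\in(0,1]$ is given near $0$ by a convergent Puiseux series with finitely many negative powers \citep{vdD86}.
\end{itemize}

Since $a$ is rational, the integrands in \eqref{eq:Lambda}, extended by zero outside $\Theta$, are globally subanalytic in $(k,\theta)$. By Lemma~\ref{lem:comp} and \eqref{eq:trunc},
\begin{equation}\label{eq:range}
0<\Lambda_\emptyset\le\Lambda(k)\le Ck^{-(a+n-d)/2}.
\end{equation}
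Hence $\Lambda$ is finite and constructible. The logarithm of a positive Puiseux series is a rational multiple of $\log k$ plus a Puiseux series. So, near $0$, $\Lambda(k)$ is a finite sum $\sum_ip_i(k)\log^i(1/k)$, where the $p_i$ are Puiseux series that do not all vanish.

Let $-\kappa/2$ be the smallest exponent occurring in the $p_i$, and let $l$ be the largest $i$ for which it occurs. Then $\Lambda(k)\sim Ck^{-\kappa/2}\log^l(1/k)$ as $k\to0$. On each interval $[k_0,1]$, \eqref{eq:Lambda} gives $\Lambda(k)\asymp\Lambda(1)$. This proves \eqref{eq:goal} with $\kappa$ rational, and \eqref{eq:range} gives $0\le\kappa\le a+n-d$.

It remains to find the exponents for almost every $Y$ when the design points are distinct. The term $A=\{1,\dots,n\}$ equals $k^{-a/2}\Lambda_\emptyset$, so $\kappa\ge a$. Apply \eqref{eq:avg} with $c=0$, taking for $\sigma$ the Lebesgue measure on a closed ball disjoint from $M$. Lemma~\ref{lem:comp} and Fatou's lemma, along a sequence $k\to0$, show that for almost every $Y$
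\[
\liminf k^{a/2}\Lambda(k)<\infty\quad\text{if }a>0,\qquad
\liminf\frac{\Lambda(k)}{\log(1/k)}<\infty\quad\text{if }a=0 .
\]
By \eqref{eq:goal}, $(\kappa,l)=(a,0)$ in the first case, while $\kappa=0$ and $l\le1$ in the second.

Finally, let $a=0$ and $n\ge d+q$. By \eqref{eq:project}, $L(Y;S_A)=m_p(W^TY)$ with $p=\varphi(\cdot\,;W^TS_AW)$. The bound in Proposition~\ref{prop:main} is uniform in $p$. Fatou's lemma therefore gives $\liminf\Lambda(k)<\infty$, and so $l=0$, for almost every $Y$. \hfill$\square$

\section{Proof of Theorem 3}\label{app:3}

With distinct design points, any map $F$ comes from a code: take $f(x,\theta)=\sum_iF_i(\theta)\ell_i(x)$, where the $\ell_i$ are polynomials with $\ell_i(x_j)=\mathbf 1\{i=j\}$. It is therefore enough to specify $F$.

\emph{Part (i).} We have $1\le n-d\le q-1$. Let $\theta=(\beta,t,v)\in\R^{d-q}\times\R\times\R^{q-1}$ and
\[
F(\theta)=\big(\beta_1,\dots,\beta_{d-q},\ \ t,\ tv_1,\dots,tv_{q-1},\ \ v_1,\dots,v_{n-d}\big)^T .
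\]
This map is quadratic and has the form \eqref{eq:partial}. The minor of $DF$ formed by its first $d$ rows equals $t^{q-1}$, so $j_F\ge|t|^{q-1}$.

Fix any $Y$. Let $A=\{1,\dots,d\}$ and $\varepsilon=\sqrt k$. Restrict the integral \eqref{eq:Lambda} to the region
\[
1\le t\le1/\varepsilon,\qquad|\beta_i|\le t,\qquad|v_i-y_{d+i}|\le\varepsilon t\ \ (i\le n-d),\qquad|v_i|\le1\ \ (i>n-d).
\]
There every $|v_i|$ is at most $1+|Y|$, so $|w_A|\le Ct$ and $|w_B|\le C\varepsilon t$. For fixed $t$, the region has volume $2^{d-1}t^{d-q}(\varepsilon t)^{n-d}$. Hence
\[
\Lambda_A(k)\ge\frac{\varepsilon^d}{C}\int_1^{1/\varepsilon}(\varepsilon t)^{-n}\,t^{q-1}\,t^{d-q}(\varepsilon t)^{n-d}\,dt=\frac1C\int_1^{1/\varepsilon}\frac{dt}t=\frac{\log(1/k)}{2C}.
\]
By Lemma~\ref{lem:comp}, the posterior is improper when $\E\log(1/k)=\infty$.

\emph{Part (ii).} Let $c<n-d$ and let the code be linear. Choose $B$ of size $d+c$ with $\rank G_B=d$. Then $V_A$ has dimension $n-c>d$, so $\cH^{n-c}(V_A\setminus M)=\infty$. Every $Y\in V_A\setminus M$ has $e(Y)\ge c$, and so belongs to $\cE$ by Theorem~\ref{th:2}(i).

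For $c=n-d$, take
\[
F(\theta)=(\theta_1^2,\theta_2,\dots,\theta_d,0,\dots,0)^T,\quad\theta\in\R^d,\qquad Y=(-1,0,\dots,0)^T\notin M .
\]
For $A=\{1,\dots,d\}$ we have $w_B=0$ identically, so $\Lambda_A(k)=k^{-(a+n-d)/2}\Lambda_\emptyset$. Lemma~\ref{lem:comp} gives $Y\in\cE$. \hfill$\square$

\end{document}
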